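# On the resilience of the least absolute deviation estimator: a proof by weighted medians

Claude

*Autonomous unpublished manuscript*

**Summary**

This note gives a short proof of Bako's resilience theorem, which bounds the error of the Least Absolute Deviation (LAD) estimator under dense noise and arbitrarily large outliers. The proof rests on one observation: the samples at which the error is no larger than the noise carry at least half of the total error. The theorem, with its exact constant, then follows in one line, without the cone inequality of the usual proofs. The same observation gives the companion theorems on multivariate regression and state estimation. We also show that the infinite-horizon companion theorem is false as stated, and we prove a corrected version.

**KEYWORDS:** robust regression, least absolute deviation, weighted median, null space property, state estimation

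## 1 | INTRODUCTION

Data used for system identification often contain a few gross errors on top of a moderate noise. Suppose that $N$ samples $(x_t,y_t)\in\mathbb{R}^n\times\mathbb{R}$ obey

$$y_t=x_t^\top\theta^\circ+v_t, \tag{1}$$

where the parameter $\theta^\circ$ and the noise $\{v_t\}$ are unknown. An estimator is called resilient if its error is bounded by a multiple of the noise that remains once the $r$ largest noise samples are discarded. The central result of Bako [1, Theorem 3] is that the LAD estimator is resilient whenever a certain concentration ratio of the regressors is below $1/2$.

Conditions of this kind come from two lines of work. In robust statistics, they govern the breakdown point [2] and the error [3,4] of LAD regression. In compressed sensing, they appear as the null space property [5,6,7]. Bako deduces his theorem from an auxiliary inequality [1, Lemma 1], versions of which appear in [6,7]. The shortest earlier proof known to us is that of Juditsky and Nemirovski [8, Proposition 1], whose statement becomes Bako's for a sensing matrix whose kernel is the space of noise-free output vectors. These proofs, and those of the extensions in [9,10], compare the cost at the estimate with the cost at $\theta^\circ$. The outliers contribute to both costs, and the work consists in making these contributions cancel.

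We use instead the fact that an LAD estimate is a weighted median on the line joining it to $\theta^\circ$. A median depends on an outlier only through the side on which it lies, so there is nothing to cancel. The link between LAD on a line and weighted medians is classical [11]. Moving a median slightly toward the true value is also a known device: Minsker [12, Lemma 2.1] uses it for the geometric median of a set of points. The contribution here is the resulting derivation of the regression bound, which we have not found in the literature.

**Outline and contributions of this paper.** Section 2 proves the resilience theorem, compares the proof with that of [8], and examines the infinite-horizon case. Section 3 treats multivariate regression and state estimation, and Section 4 concludes. No result from the references is used in any proof.

**Notation.** We write $\mathbb{I}=\{1,\dots,N\}$ and $X=[x_1\ \cdots\ x_N]$. The vectors $y,v\in\mathbb{R}^N$ collect the outputs and the noise samples. For an index set $I$, the complement is $I^c$, and $z_I$ and $X_I$ consist of the entries of $z$ and the columns of $X$ indexed by $I$. The set of vectors in $\mathbb{R}^N$ with at most $r$ nonzero entries is $\mathcal{S}_r^N$. The $\ell_1$ distance $d_1(v,\mathcal{S}_r^N)$ from $v$ to this set is the sum of the $N-r$ smallest $|v_t|$.

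For a matrix $V$, $\|V\|_{2,\mathrm{col}}$ is the sum of the Euclidean norms of its columns. The same sum without its $r$ largest terms is the distance $d_2(V,\mathcal{S}_r)$ from $V$ to the matrices with at most $r$ nonzero columns.

## 2 | RESILIENCE OF THE LAD ESTIMATOR

The LAD estimator is the set-valued map

$$\Psi_1(y,X)=\arg\min_{\theta\in\mathbb{R}^n}\|y-X^\top\theta\|_1 .$$

**Definition 1** (Concentration ratio [1])**.** For $X$ of rank $n$, let

$$\xi_r^1(X)=\max_{|I|\le r}\ \sup_{\eta\neq0}\frac{\|X_I^\top\eta\|_1}{\|X^\top\eta\|_1}.$$

### 2.1 | The error bound under dense and sparse noise

**Theorem 1** ([1, Theorem 3])**.** Let $(y,X)$ obey (1), with $\operatorname{rank}(X)=n$ and $\xi_r^1(X)<1/2$. Then every $\hat\theta\in\Psi_1(y,X)$ satisfies

$$\big\|X^\top(\hat\theta-\theta^\circ)\big\|_1\le\frac{2}{1-2\xi_r^1(X)}\,d_1(v,\mathcal{S}_r^N). \tag{2}$$

*Proof.* Put $e=X^\top(\hat\theta-\theta^\circ)$ and $M=\{t:|e_t|\le|v_t|\}$. Moving $\hat\theta$ a small fraction $\epsilon>0$ of the way to $\theta^\circ$ changes the $t$-th term of the cost from $|e_t-v_t|$ to $|e_t-v_t-\epsilon e_t|$. For $t\in M$, this is a rise of at most $\epsilon|e_t|$. For $t\notin M$, it is a drop of exactly $\epsilon|e_t|$, because $e_t-v_t$ is nonzero and has the sign of $e_t$. The total cannot drop, so $M$ carries at least half of $\|e\|_1$. Hence, with $I$ indexing the $r$ largest $|v_t|$,

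$$\tfrac12\|e\|_1\ \le\ \|e_M\|_1\ \le\ \|e_I\|_1+\|v_{M\setminus I}\|_1\ \le\ \xi_r^1(X)\,\|e\|_1+d_1(v,\mathcal{S}_r^N), \tag{3}$$

which is (2). □

Here "small" means that $(1-\epsilon)|e_t|\ge|v_t|$ for the finitely many $t\notin M$.

The verbal part of the proof only rederives the basic property of a weighted median. Indeed, $\lambda=1$ minimizes $\sum_{e_t\ne0}|e_t|\,|\lambda-v_t/e_t|$, so the ratios $v_t/e_t\ge1$ carry at least half of the weights $|e_t|$. For a reader who knows this property, (3) is the whole proof.

### 2.2 | On the relation to earlier proofs

In our notation, the proof in [8] starts from the comparison $\|v-e\|_1\le\|v\|_1$. It splits the residual along $I$ and applies the reverse triangle inequality in opposite directions on the two parts:

$$\|v_I\|_1+\|v_{I^c}\|_1\ \ge\ \big(\|v_I\|_1-\|e_I\|_1\big)+\big(\|e_{I^c}\|_1-\|v_{I^c}\|_1\big).$$

It cancels $\|v_I\|_1$ and regroups to obtain the cone inequality $\|e_{I^c}\|_1\le\|e_I\|_1+2\|v_{I^c}\|_1$. It then adds $\|e_I\|_1$ to both sides to rebuild $\|e\|_1$, and finally applies Definition 1.

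That proof is already short, so the gain lies in the number of manipulations. A sign count replaces the two opposed estimates, the cancellation, the cone inequality and the rebuilding of $\|e\|_1$. The constant can also be read off without calculation. Half of the error lies under the noise, and the outliers account for at most a share $\xi_r^1(X)$ of the error. A share $\tfrac12-\xi_r^1(X)$ must therefore lie under the remaining noise.

The next example shows that the constant is attained, and that (3) is not a rearrangement of the earlier argument.

**Example 1.** Let $n=1$, $x_t=1$ for all $t$, and $r<N/2$, so that $\xi_r^1(X)=r/N$.

(a) Let $N$ be even, with half of the $v_t$ equal to $1$ and the others equal to $0$. Then $\theta^\circ+1$ is an LAD estimate, and both sides of (2) equal $N$.

(b) Let $N-r$ of the $v_t$ equal $1$ and the other $r$ equal $h=2(N-r)/(N-2r)\ge2$. The points $\theta^\circ+h$ and $\theta^\circ$ have the same cost, since $(N-r)(h-1)=N-r+rh$. The cost comparison therefore cannot exclude a parameter error of $h$, which is $N+1$ when $N=2r+1$. The first inequality in (3) excludes every error larger than $1$, because $M$ would then contain at most $r<N/2$ indices.

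**Remark 1.** The sign count also covers inexact minimizers. Take any $\theta$, and put $e=X^\top(\theta-\theta^\circ)$. The piecewise linear function $\lambda\mapsto\|v-\lambda e\|_1$ has slope at least $\|e\|_1-2\sum_{t:\,\lambda|e_t|\le|v_t|}|e_t|$ at almost every $\lambda>0$. Integrating over $[0,1]$ gives

$$\|v-e\|_1-\|v\|_1\ \ge\ \|e\|_1-2\sum_t\min(|e_t|,|v_t|)\ \ge\ \big(1-2\xi_r^1(X)\big)\|e\|_1-2d_1(v,\mathcal{S}_r^N).$$

Since $v$ is arbitrary, this recovers [1, Lemma 1], although Theorem 1 no longer needs it.

### 2.3 | Behavior over an infinite horizon

Suppose that the regressors are persistently exciting: for some norm $\|\cdot\|$, some integer $T\ge1$ and some $\alpha,\beta>0$,

$$\alpha\|\eta\|\le\sum_{k=t+1}^{t+T}|x_k^\top\eta|\le\beta\|\eta\|\qquad\text{for all }t\ge0,\ \eta\in\mathbb{R}^n. \tag{4}$$

Fix an integer $r^\star\in\{0,\dots,T\}$. For $t\ge T$, let $\hat\theta_t$ be any LAD estimate from the first $t$ samples, and put

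$$q_t=\lfloor t/T\rfloor,\qquad r_t=q_tr^\star,\qquad c_t=\frac{\beta\,(\lfloor r_t/T\rfloor+1)}{\alpha q_t}.$$

Theorem 4 of [1] asserts that if $c_t<1/2$ for all $t\ge T_0$, then for those $t$,

$$\|\hat\theta_t-\theta^\circ\|\le\frac{2}{\alpha q_t(1-2c_t)}\,d_1(v_{1:t},\mathcal{S}_{r_t}^t), \tag{5}$$

where the subscript $1{:}t$ selects the first $t$ samples. This assertion fails without a further hypothesis.

**Example 2.** Take $n=1$, $T=3$ and $r^\star=1$. Let $x_k=v_k=1$ when $3$ divides $k$, and $x_k=v_k=0$ otherwise. Then (4) holds with $\alpha=\beta=1$, and $c_t\le 1/3+1/q_t<1/2$ for $t\ge21$. The vector $v_{1:t}$ has exactly $r_t$ nonzero entries, so the right side of (5) is zero. But $y_k=x_k(\theta^\circ+1)$ for all $k$, so $\hat\theta_t=\theta^\circ+1$.

The proof in [1] bounds the $r_t$ largest terms $|x_k^\top\eta|$ as if they lay in $\lfloor r_t/T\rfloor+1$ windows of length $T$. They may in fact be spread over all the windows. A bound on the individual regressors repairs this.

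**Corollary 1.** Assume (4), and let $b$ satisfy $|x_k^\top\eta|\le b\|\eta\|$ for all $k$ and $\eta$. If $2br^\star<\alpha$, then for all $t\ge T$,

$$\|\hat\theta_t-\theta^\circ\|\le\frac{2}{q_t(\alpha-2br^\star)}\,d_1(v_{1:t},\mathcal{S}_{r_t}^t).$$

*Proof.* Summing (4) over $q_t$ disjoint windows gives $\|X_{1:t}^\top\eta\|_1\ge\alpha q_t\|\eta\|$, so $X_{1:t}$ has rank $n$. Any $r_t$ of the terms $|x_k^\top\eta|$ sum to at most $br_t\|\eta\|$. Thus $\xi^1_{r_t}(X_{1:t})\le br^\star/\alpha<1/2$. Apply Theorem 1 and bound its left side from below by $\alpha q_t\|\hat\theta_t-\theta^\circ\|$. □

One may always take $b=\beta$. If one may take $b=\beta/T$, then $br^\star/\alpha<c_t$, and the corollary gives (5) whenever $c_t<1/2$.

## 3 | EXTENSION TO VECTOR-VALUED MEASUREMENTS

A Euclidean norm is an average of absolute values of scalar projections. Averaging (3) in this way gives the following lemma.

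**Lemma 1.** Let $(e_t,v_t)$ be finitely many pairs of vectors, with $e_t,v_t\in\mathbb{R}^{m_t}$. If $\lambda=1$ minimizes $\sum_t\|v_t-\lambda e_t\|_2$ over $[0,1]$, then for every index set $I$,

$$\tfrac12\sum_t\|e_t\|_2\le\sum_{t\in I}\|e_t\|_2+\sum_{t\notin I}\|v_t\|_2. \tag{6}$$

*Proof.* See Appendix A. □

### 3.1 | Regression with several outputs

Let $Y=A^\circ X+V$, with $A^\circ\in\mathbb{R}^{m\times n}$, $V=[v_1\ \cdots\ v_N]$ and $\operatorname{rank}(X)=n$. Define

$$\xi_r^2(X)=\max_{|I|=r}\ \sup_{\Lambda\in\mathbb{R}^{m\times n}\setminus\{0\}}\frac{\|\Lambda X_I\|_{2,\mathrm{col}}}{\|\Lambda X\|_{2,\mathrm{col}}}.$$

**Theorem 2** ([1, Theorem 8])**.** If $\xi_r^2(X)<1/2$, every minimizer $\hat A$ of $A\mapsto\|Y-AX\|_{2,\mathrm{col}}$ satisfies

$$\|(\hat A-A^\circ)X\|_{2,\mathrm{col}}\le\frac{2}{1-2\xi_r^2(X)}\,d_2(V,\mathcal{S}_r).$$

*Proof.* Put $e_t=(\hat A-A^\circ)x_t$. The cost at $A^\circ+\lambda(\hat A-A^\circ)$ is $\sum_t\|v_t-\lambda e_t\|_2$, so Lemma 1 applies. When $I$ indexes the $r$ largest columns of $V$, the right side of (6) is at most $\xi_r^2(X)\sum_t\|e_t\|_2+d_2(V,\mathcal{S}_r)$. □

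### 3.2 | State estimation

Consider the system $\Sigma$ given by $x_{t+1}=Ax_t+w_t$ and $y_t=Cx_t+f_t$, with state $x_t\in\mathbb{R}^n$. Write $\mathcal{X}=[x_0\ \cdots\ x_N]$, $W=[w_0\ \cdots\ w_{N-1}]$ and $F=[f_0\ \cdots\ f_N]$, and let $\mathbb{J}=\{0,\dots,N\}$. Given $\gamma>0$, a state estimate $\hat{\mathcal{X}}$ is any minimizer over $Z=[z_0\ \cdots\ z_N]$ of

$$\sum_{t\in\mathbb{I}}\|z_t-Az_{t-1}\|_2+\gamma\sum_{t\in\mathbb{J}}\|y_t-Cz_t\|_2. \tag{7}$$

For $I\subset\mathbb{I}$ and $J\subset\mathbb{J}$, define

$$H_{I,J}(Z)=\sum_{t\in I}\|z_t-Az_{t-1}\|_2+\gamma\sum_{t\in J}\|Cz_t\|_2,\qquad \mu_{r,r'}(\Sigma)=\max_{|I|\le r,\ |J|\le r'}\ \sup_{Z\ne0}\frac{H_{I,J}(Z)}{H_{\mathbb{I},\mathbb{J}}(Z)}.$$

The denominator vanishes only on free trajectories with zero output. It is therefore positive for $Z\neq0$ when $(A,C)$ is observable and $N>n$.

**Theorem 3** ([1, Theorem 9])**.** Let $(A,C)$ be observable, $N>n$ and $\mu_{r,r'}(\Sigma)<1/2$. Then the error $E=\hat{\mathcal{X}}-\mathcal{X}$ of every state estimate satisfies

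$$H_{\mathbb{I},\mathbb{J}}(E)\le\frac{2}{1-2\mu_{r,r'}(\Sigma)}\big[d_2(W,\mathcal{S}_r)+\gamma\,d_2(F,\mathcal{S}_{r'})\big].$$

*Proof.* Write $E=[\eta_0\ \cdots\ \eta_N]$. At $Z=\mathcal{X}+\lambda E$, the cost (7) is the function in Lemma 1 for the pairs $(\eta_t-A\eta_{t-1},\,-w_{t-1})$, $t\in\mathbb{I}$, and $(\gamma C\eta_t,\,\gamma f_t)$, $t\in\mathbb{J}$. Let $I$ index the $r$ largest $\|w_{t-1}\|_2$, and let $J$ index the $r'$ largest $\|f_t\|_2$. Then (6) reads

$$\tfrac12H_{\mathbb{I},\mathbb{J}}(E)\le H_{I,J}(E)+d_2(W,\mathcal{S}_r)+\gamma\,d_2(F,\mathcal{S}_{r'}).$$

Since $H_{I,J}(E)\le\mu_{r,r'}(\Sigma)H_{\mathbb{I},\mathbb{J}}(E)$, the claim follows. □

## 4 | CONCLUSION

**Summary of this paper.** At least half of the error of an LAD estimate lies on samples where it is dominated by the noise. This fact gives the resilience theorem of [1] in one line, with the same hypotheses and the same constant. After averaging, it also gives the multivariate and state estimation theorems. The infinite-horizon theorem needs a correction, such as Corollary 1.

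**Discussions.** The claim of greater simplicity concerns Theorem 1. Section 3 shows that the same idea reaches the vector-valued results, but the averaging step is not shorter than the triangle inequality argument, which moreover works for arbitrary norms. In the scalar case, Example 1 shows that the median property holds more information than the bound (2). It may therefore lead to better estimates when $\xi_r^1(X)$ is close to $1/2$.

## APPENDIX

### A PROOF OF LEMMA 1

We use the classical Gaussian embedding of Euclidean space into $L_1$. Let the $g_t\in\mathbb{R}^{m_t}$ be independent centered Gaussian vectors with covariance $\pi/2$ times the identity, so that $\mathbb{E}|g_t^\top z|=\|z\|_2$ for every $z$. Put $a_t=g_t^\top e_t$, $u_t=g_t^\top v_t$ and $M=\{t:|a_t|\le|u_t|\}$. For $0<\epsilon<1$, let

$$D_\epsilon=\frac{\|a-u-\epsilon a\|_1-\|a-u\|_1}{\epsilon}.$$

The hypothesis gives $\mathbb{E}D_\epsilon\ge0$, and $|D_\epsilon|$ is bounded by the integrable variable $\|a\|_1$. For each realization, $D_\epsilon$ is constant for small $\epsilon$, by piecewise linearity. The sign count in the proof of Theorem 1 bounds this constant by $\|a_M\|_1-\|a_{M^c}\|_1$. Dominated convergence then gives $\mathbb{E}\|a_{M^c}\|_1\le\mathbb{E}\|a_M\|_1$. Hence

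$$\tfrac12\,\mathbb{E}\|a\|_1\le\mathbb{E}\|a_M\|_1\le\mathbb{E}\|a_I\|_1+\mathbb{E}\|u_{I^c}\|_1,$$

which is (6). □

## References

1. Bako L. On sparsity-inducing methods in system identification and state estimation. *International Journal of Robust and Nonlinear Control*. Statements and numbering refer to the manuscript dated 2021.
2. He X, Jurečková J, Koenker R, Portnoy S. Tail behavior of regression estimators and their breakdown points. *Econometrica* 1990; 58: 1195-1214.
3. Flores S, Briceño-Arias LM. Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery. arXiv:1310.7637; 2013.
4. Karmalkar S, Price E. Compressed sensing with adversarial sparse noise via L1 regression. In: Symposium on Simplicity in Algorithms; 2019. arXiv:1809.08055.
5. Cohen A, Dahmen W, DeVore R. Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society* 2009; 22: 211-231.
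6. Daubechies I, DeVore R, Fornasier M, Güntürk CS. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics* 2010; 63: 1-38.
7. Foucart S, Rauhut H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser; 2013. Section 4.2.
8. Juditsky A, Nemirovski A. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming* 2011; 127: 57-88. Numbering refers to arXiv:0809.2650.
9. Bako L. On a class of optimization-based robust estimators. *IEEE Transactions on Automatic Control* 2017; 62: 5990-5997.
10. Kircher A, Bako L, Blanco E, Benallouch M. An optimization framework for resilient batch estimation in cyber-physical systems. *IEEE Transactions on Automatic Control*, doi:10.1109/TAC.2021.3121223. arXiv:1906.01714.
11. Bloomfield P, Steiger WL. *Least Absolute Deviations: Theory, Applications, and Algorithms*. Birkhäuser; 1983.
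12. Minsker S. Geometric median and robust estimation in Banach spaces. *Bernoulli* 2015; 21: 2308-2335.
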